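# Necessary and Sufficient Conditions for Consistency of the Default Bayes Factor for Several Population Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

The default Bayes factor for the equality of $K$ normal variances is known to be model selection consistent when $K$ and the variances are fixed and the sample sizes grow proportionally. We remove all three restrictions. We first give a finite-sample expansion of the log Bayes factor whose remainder has mean square $O(K)$, uniformly in the sample sizes and the variances. We then derive necessary and sufficient conditions for consistency along arbitrary sequences of designs and variances. Under the null, consistency holds exactly when the number of observations outside the largest group diverges. Under the alternative, it holds exactly when a lower bound on the Kullback–Leibler signal exceeds an explicit penalty by a diverging multiple of $\sqrt K$. With many small groups, the default test can favor equality even though some variance ratios are arbitrarily large. A suitably tuned fractional Bayes factor avoids this in every design.

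## 1 Introduction

Variances are often compared across many groups that each contain few observations. A laboratory may run hundreds of assays in triplicate, a manufacturer may sample a few items from each batch, and an educational study may combine small classrooms with one large reference sample. In these settings the number of groups can exceed the typical sample size, and the sample sizes need not be comparable.

The classical procedure for normal data is the test of Bartlett (1937). Building on Jeffreys (1939), Dablander, van den Bergh, Wagenmakers, and Ly (2024) proposed a default Bayes factor for this problem. Their Theorem 3.4 establishes model selection consistency, with rates, for fixed $K$, fixed variances, and sample sizes $n_j=c_jn$. For tests of *means*, Bayes factors are known to have regions of inconsistency when the dimension grows (Berger, Ghosh, & Mukhopadhyay, 2003; Maruyama, 2009; Moreno, Girón, & Casella, 2010; Wang & Sun, 2012), and other priors can remove them (Wang, 2017). Those analyses exploit the fact that the Bayes factor is a function of one $F$ statistic. The Bayes factor for variances depends on all $K-1$ variance ratios, and we know of no corresponding result for it. The closest classical work is Cohen and Marden (1989), who study the power of tests of homogeneity in a fixed balanced design as the alternative moves away from the null.

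Here we determine exactly when the default Bayes factor is consistent. The number of groups, the sample sizes, and the variances may vary in any way, and the criterion also decides the boundary cases. Along the way we correct the null remainder stated by Dablander et al. and delimit their information consistency result.

Section 2 defines the Bayes factor and the quantities that govern it. Section 3 contains the uniform expansion and the main result, Theorem 3.2. Section 4 treats special cases and a fractional Bayes factor. Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

## 2 The Default Bayes Factor for Arbitrary Designs

### 2.1 Notation and Problem Setup

We observe independent $Y_{ji}\sim\mathcal N(\mu_j,\sigma_j^2)$ for $i\le n_j$ and $j\le K$, and test $\mathcal H_0:\sigma_1^2=\dots=\sigma_K^2$. We assume $K\ge2$ and $n_j\ge2$, since groups of size one do not affect the Bayes factor. The groups are labelled so that $n_K$ is the largest sample size. A subscript $+$ denotes summation. With $s_j^2$ the unbiased sample variance, put

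$$a_j=\frac{n_j-1}{2},\qquad A=a_+,\qquad X_j=a_js_j^2=\sigma_j^2G_j,\qquad W_j=\frac{G_j}{G_+}.$$

The $G_j\sim\mathrm{Gamma}(a_j,1)$ are independent, and $W\sim\mathrm{Dir}(a)$.

Dablander et al. (2024) place right Haar priors on the means and the average precision, and a $\mathrm{Dir}(u)$ prior on the normalized precisions $\vartheta$. Their default is $u_j=1/2$. With $U=u_+$, the Bayes factor is

$$\mathrm{BF}_{10}=\int\Big(\frac{X_+}{\sum_j\vartheta_jX_j}\Big)^{A}\prod_j\vartheta_j^{a_j}\ \mathrm{Dir}(d\vartheta;u).\tag{1}$$

It has the one-dimensional form (Appendix A.1)

$$\mathrm{BF}_{10}=\frac{X_+^A}{\Gamma(A)}\prod_j\frac{\Gamma(a_j+u_j)}{\Gamma(u_j)}\int_0^\infty\lambda^{A-1}\prod_j(1+\lambda X_j)^{-a_j-u_j}\,d\lambda.\tag{2}$$

Our only assumption on the prior is that $1/\kappa\le u_j\le\kappa$ for a fixed $\kappa\ge1$. The positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. The constant $C_M$ may also depend on $M$.

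A *sequence of problems* is any sequence of values of $K$, $(n_j)$, $(\sigma_j^2)$, and $(u_j)$. We suppress its index. Limits of random quantities are in probability unless stated otherwise.

### 2.2 Signal and Penalty

For a probability vector $w$, let

$$T(w)=A\log\Big(\sum_jw_j\sigma_j^2\Big)-\sum_ja_j\log\sigma_j^2.$$

The *signal* is $D=T(a/A)$. With $\varphi(r)=r-1-\log r$, it equals $\min_{\sigma_0^2}\sum_ja_j\varphi(\sigma_j^2/\sigma_0^2)$. Thus $D$ is the Kullback–Leibler divergence from the law of the sample variances to the nearest null law. To allow for sampling variation in $W$, define for $M\ge0$

$$D_M=\min_{w\in\mathcal W_M}T(w),\qquad \mathcal W_M=\Big\{w:\ \sum_ja_j\log\frac{a_j}{Aw_j}\le M\Big\}.$$

Note that $D_0=D$.

Next, let

$$k_j(z)=\log\frac{\Gamma(u_j)}{\Gamma(a_j+u_j)}-a_j-a_jz+(a_j+u_j)\,\mathbb E\log(1+e^zG_j).$$

This is the Kullback–Leibler divergence from the law of $G_j$ to the beta prime density proportional to $y^{a_j-1}(1+e^zy)^{-a_j-u_j}$. In particular, $k_j(z)>0$. The *penalty* is

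$$\Lambda=-\tfrac12\log A-\log\int_{\mathbb R}\exp\Big\{-\sum_jk_j(x+\log\sigma_j^2)\Big\}\,dx.$$

Both $D_M$ and $\Lambda$ are deterministic and scale invariant. The size of $\Lambda$ is described by

$$\Pi=\sum_{j<K}\log n_j\qquad\text{and}\qquad H=\log\Big(\frac1K\sum_j\sigma_j^{-2}\Big)+\frac1K\sum_j\log\sigma_j^2\ \ge0.$$

## 3 Properties of the Default Bayes Factor

### 3.1 Uniform Expansion

**Theorem 3.1 (Uniform expansion).** For all $K$, all sample sizes, and all variances,

$$\log\mathrm{BF}_{10}=T(W)-\Lambda+R,\qquad \mathbb ER^2\le CK.\tag{3}$$

Furthermore,

$$\max\{c\Pi-C,\ \tfrac12\Pi-CK\}\le\Lambda\le\tfrac12\Pi+CK(1+H).\tag{4}$$

*Proof.* See Appendix B.1. ∎

The bound on $R$ involves neither the sample sizes nor the variances. It holds with two observations per group, and it holds when the variances differ by many orders of magnitude.

### 3.2 Model Selection Consistency

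**Theorem 3.2 (Model selection consistency).** Consider any sequence of problems.

**(a)** If $\mathcal H_0$ holds throughout, then $\mathrm{BF}_{10}\to0$ if and only if $n_1+\dots+n_{K-1}\to\infty$. In that case $\log\mathrm{BF}_{10}=-\Lambda(1+o_P(1))$, and $\Lambda$ is of exact order $\Pi$.

**(b)** $\mathrm{BF}_{10}\to\infty$ if and only if

$$\frac{D_M-\Lambda}{\sqrt K}\to\infty\qquad\text{for every }M\ge0.\tag{5}$$

**(c)** In each single problem, for all $M\ge0$ and $t>0$,

$$\mathbb P\big(\log\mathrm{BF}_{10}\ge D_M-\Lambda-t\sqrt K\big)\ge1-e^{-M}-C/t^2.$$

*Proof.* See Appendix B.2. ∎

In the setting of Dablander et al., $\Lambda=\frac{K-1}2\log n+O(1)$, while $D_M$ grows linearly in $n$ under a fixed alternative. Their consistency result is therefore a special case. Part (a) also shows that their limit consistency, which keeps the evidence bounded when only one group grows, is the only obstacle to consistency under the null. In part (b), $D_M$ cannot in general be replaced by $D$; see Section 5.3.

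### 3.3 The Remainder under the Null

Theorem 3.4 of Dablander et al. (revised arXiv version) states that the null remainder is $O_P(n^{-1/2})$. The deterministic terms given there are correct, but the remainder does not vanish. The correction below is the usual Laplace approximation (cf. Kass & Raftery, 1995). We write $\mathcal B$ for the multivariate beta function.

**Proposition 3.3 (Null limit).** Fix $K$ and $u$, let $\mathcal H_0$ hold, and let $\min_jn_j\to\infty$. Then

$$\log\mathrm{BF}_{10}-\Big\{\tfrac{K-1}2\log(2\pi)+\tfrac12\log\frac{A}{\prod_ja_j}-U\log K-\log\mathcal B(u)\Big\}\ \xrightarrow{d}\ \tfrac12\chi^2_{K-1}.$$

*Proof.* See Appendix B.3. ∎

### 3.4 Information Consistency

Dablander et al. show that the default Bayes factor diverges when one sample variance grows and the others stay fixed. It need not diverge when one sample variance shrinks. The next result is a Bayesian counterpart of the parameter consistency of Cohen and Marden (1989).

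**Proposition 3.4 (Information consistency).** Fix the design and the prior. Then $\mathrm{BF}_{10}\to\infty$ along all data sequences with $\max_js_j^2/\min_js_j^2\to\infty$ if and only if $\min_j(a_j+u_j)\ge U$. For $u_j=1/2$, this means that every group has at least $K$ observations.

*Proof.* See Appendix B.4. ∎

## 4 Special Cases and a Deviation from the Default

### 4.1 No Dominant Variance

Let $\rho_j=\sigma_j^2/\bar\sigma^2$, where $\bar\sigma^2=\sum_ja_j\sigma_j^2/A$, and let $V=\sum_ja_j(\rho_j-1)^2$.

**Corollary 4.1.** Along any sequence of problems, $\log\mathrm{BF}_{10}=D-\Lambda+O_P(\sqrt{K+V})$. Moreover:

**(a)** If $\max_j\rho_j$ is bounded, then $\mathrm{BF}_{10}\to\infty$ if and only if $(D-\Lambda)/\sqrt{K+V}\to\infty$.

**(b)** If $\max_j\sigma_j^2/\min_j\sigma_j^2$ is bounded, then $\mathrm{BF}_{10}\to\infty$ if and only if $(D-\Lambda)/\sqrt\Pi\to\infty$. When $K$ is also bounded, $\Lambda$ may be replaced by $\Pi/2$.

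**(c)** If the variance ratios are bounded and $\Pi/K\to\infty$, then $\mathrm{BF}_{10}\to\infty$ when $\liminf D/\Pi>1/2$, and $\mathrm{BF}_{10}\to0$ when $\limsup D/\Pi<1/2$.

*Proof.* See Appendix C.1. ∎

### 4.2 Many Small Groups

Now let $n_j=n$ and $u_j=u$ be fixed, and let $K\to\infty$. Write $a$ and $k$ for the common values of $a_j$ and $k_j$. Put $k^*=\min_zk(z)$, which is positive.

**Corollary 4.2.**

**(a)** Suppose the variances lie in a fixed compact subset of $(0,\infty)$ and their empirical distribution converges weakly to $\mathcal G$. Then

$$\frac{\log\mathrm{BF}_{10}}K\to a\Big\{\log\!\int\! y\,\mathcal G(dy)-\int\!\log y\,\mathcal G(dy)\Big\}-\min_x\int k(x+\log y)\,\mathcal G(dy).$$

In particular, $\mathrm{BF}_{10}\to0$ exponentially fast if $\lim D/K<k^*$.

**(b)** There is an $\epsilon=\epsilon(n,u)>0$ with the following property. If at most $\epsilon K$ variances take arbitrary values in $(0,1]$ and all others equal one, then $\mathbb P(\log\mathrm{BF}_{10}\le-k^*K/2)\to1$.

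*Proof.* See Appendix C.2. ∎

Part (a) gives the analogue of the inconsistency regions known for means. Part (b) shows that the region is not confined to a neighborhood of the null, because $D/K$ may diverge arbitrarily fast.

### 4.3 Comparison to a Fractional Bayes Factor

These failures are caused by the prior. To see this, apply the fractional Bayes factor of O'Hagan (1995) to the likelihood of the sample variances, using Jeffreys priors and a common fraction $b\in(0,1)$. This gives

$$\mathrm{BF}^{(b)}_{10}=\frac{\mathcal B(a)}{\mathcal B(ba)}\prod_j\Big(\frac{X_j}{X_+}\Big)^{-(1-b)a_j}.\tag{6}$$

Böing-Messing and Mulder (2018) use group-specific minimal fractions instead.

Expression (6) is also an exact Bayes factor. If the $\sigma_j^2$ are proportional to independent $\mathrm{Beta}(ba_j,(1-b)a_j)$ variables, then $X/X_+\sim\mathrm{Dir}(ba)$, and (6) is the ratio of this density to the null density. It is an increasing function of Bartlett's statistic. The Bayes character of such tests goes back to Kiefer and Schwartz (1965).

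**Theorem 4.3.** Consider any sequence of designs.

**(a)** Let $\omega\to\infty$ and $b=\exp(-\omega/\sqrt K)$. Then $\mathrm{BF}^{(b)}_{10}\to0$ under $\mathcal H_0$, and $\mathrm{BF}^{(b)}_{10}\to\infty$ whenever $D/(\omega\sqrt K)\to\infty$.

**(b)** For fixed $L>0$, no sequence of tests based on $X/X_+$ has both level tending to zero and power tending to one uniformly over $\{D\ge L\sqrt K\}$.

*Proof.* See Appendix C.3. ∎

The rate $\sqrt K$ is familiar from Gaussian signal detection (Ingster & Suslina, 2003). Since $\omega$ may diverge arbitrarily slowly, (6) comes arbitrarily close to this rate in every design. The price is a prior that depends on the design and, for slowly growing $\omega$, slow accumulation of evidence for the null.

## 5 Examples

### 5.1 Two Groups with Nearly Equal Variances

Let $K=2$ and $n_1=n_2=n\to\infty$, and suppose that $\delta=\log(\sigma_1^2/\sigma_2^2)$ is bounded. Then $D=(n-1)\log\cosh(\delta/2)$. By Corollary 4.1(b), $\mathrm{BF}_{10}\to\infty$ if and only if

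$$\frac{n\delta^2-4\log n}{\sqrt{\log n}}\to\infty.$$

### 5.2 Measurements in Triplicate

Take $n=3$ and the default $u=1/2$. With $E_1$ the exponential integral,

$$k(-\log y)=\log(2y)-1+\tfrac32e^yE_1(y).$$

Numerically, the minimum is $k^*\approx0.318$, attained near $y=0.25$. Suppose that half of the assays have five times the variance of the other half. Then $D/K=\log(3/\sqrt5)\approx0.294$. As assays are added, the default Bayes factor accumulates exponentially strong evidence for *equal* variances.

### 5.3 One Erratic Group

Keep $n=3$ and $u=1/2$, but let $\sigma_1^2=K$ and $\sigma_j^2=1$ for $j>1$. Since $k$ is Lipschitz, $\Lambda$ differs from its null value by $O(\log K)$, so $\Lambda/K\to k^*$. Also $D/K\to\log2>k^*$, so the signal exceeds the penalty by a multiple of $K$. Nevertheless, (3) gives

$$K^{-1}\log\mathrm{BF}_{10}=\log(1+G_1)-k^*+o_P(1).$$

The Bayes factor therefore favors the null with limiting probability $1-\exp(1-e^{k^*})\approx0.31$. This is why (5) requires every $M$. In this example and the previous one, (6) with $\omega=K^{1/4}$ is consistent.

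## 6 Conclusion

We have characterized model selection consistency of the default Bayes factor for variances without restricting the number of groups, the sample sizes, or the variances. Under the null, the Bayes factor is consistent as soon as the data outside the largest group accumulate. Under the alternative, the signal must exceed a penalty of order at least $\sum_{j<K}\log n_j$, and unusually small variances can make that penalty much larger. With many small groups, default evidence for equality should therefore be read with care.

Our results assume normal data and Dirichlet parameters bounded away from zero and infinity. We have not optimized the constants, and non-normal data would require a separate analysis.

## Appendix A: Derivation and Auxiliary Results

### A.1 The one-dimensional form

The integrand in (1) is homogeneous of degree zero in $\vartheta$. We may therefore replace $\vartheta$ by independent $\xi_j\sim\mathrm{Gamma}(u_j,1)$. Now write

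$$\Big(\sum_j\xi_jX_j\Big)^{-A}=\frac1{\Gamma(A)}\int_0^\infty\lambda^{A-1}e^{-\lambda\sum_j\xi_jX_j}\,d\lambda.$$

Taking the expectation over each $\xi_j$ gives (2).

### A.2 Standard facts

**(F1) Digamma bounds.** The digamma function satisfies $\log x-1/x<\psi(x)<\log x$. The function $q(t)=(1-e^{-t})^{-1}-1/t$ increases from $1/2$ to $1$, since $q'(t)=t^{-2}-(2\sinh(t/2))^{-2}>0$. The integral representation of $\psi'$ gives

$$v(x):=x^2\psi'(x)-x=\int_0^\infty se^{-s}q(s/x)\,ds.$$

Hence $v$ is decreasing and $1/2<v<1$.

**(F2) A cumulant function.** Let $Z=-\sum_ja_j\log W_j$. For $t<1$, its cumulant generating function is $g(t)=\log\mathcal B((1-t)a)-\log\mathcal B(a)$. Thus $\mathbb EZ=A\psi(A)-\sum_ja_j\psi(a_j)$ and, by (F1),

$$(1-t)^2g''(t)=\sum_jv((1-t)a_j)-v((1-t)A)\in[K/4,\,K].$$

In particular, $\operatorname{Var}Z\le K$.

**(F3) Poincaré inequality.** A log-concave law on $\mathbb R$ with variance $s^2$ satisfies $\operatorname{Var}f\le12s^2\,\mathbb E(f')^2$ (Bobkov, 1999). The logarithm of a gamma variable with shape at least $a_j$ has a log-concave density and variance at most $\psi'(a_j)\le3/a_j$. For independent gamma variables of this kind, tensorization gives

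$$\operatorname{Var}f(\log G)\le36\sum_j\mathbb E(\partial_jf)^2/a_j.$$

**(F4) Sign probability.** Let $S$ be a mean-zero linear combination of independent gamma variables with shapes at least $1/2$. Then $\mathbb P(S\le0)\ge1/60$.

To see this, assume $S\not\equiv0$. Each variable has kurtosis at most 15, so $\mathbb ES^4\le15(\mathbb ES^2)^2$. Hölder's inequality gives $(\mathbb E|S|)^2\ge(\mathbb ES^2)^3/\mathbb ES^4$. Finally, $(\mathbb E|S|/2)^2\le\mathbb ES^2\,\mathbb P(S<0)$ by Cauchy–Schwarz.

**(F5) Change of measure.** For any event $E$, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. So if $\mathrm{KL}(\mathbb Q\|\mathbb P)$ is bounded and $\mathbb Q(E)$ is bounded away from zero, then $\mathbb P(E)$ is bounded away from zero.

### A.3 Bounds on the signal

For $w\in\mathcal W_M$, put $r_j=Aw_j/a_j$. Since $\sum_ja_j(r_j-1)=0$, we have $\sum_ja_j\varphi(r_j)=-\sum_ja_j\log r_j\le M$. As $a_j\ge1/2$, it follows that

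$$1/C_M\le r_j\le C_M,\qquad\sum_ja_j\{(r_j-1)^2+\log^2r_j+\varphi(1/r_j)\}\le C_M.\tag{7}$$

The variances $\tilde\sigma_j^2=r_j\sigma_j^2$ have signal

$$\tilde D=T(w)-\sum_ja_j\log r_j\le T(w)+M.\tag{8}$$

For every probability vector $w$, we also have

$$T(w)-D=A\log y,\qquad y=\sum_jw_j\rho_j,\qquad A(y-1)=\sum_ja_j(r_j-1)(\rho_j-1).\tag{9}$$

Part (i) of the next lemma is a known Chernoff bound for Dirichlet sums (see Riou & Honda, 2020; Belomestny et al., 2023). We include its short proof.

**Lemma A.1.** For $M\ge0$:

(i) $\mathbb P(T(W)<D_M)\le e^{-M}$;

(ii) $D_M\ge D-C_M\sqrt V$;

(iii) $D_M\ge D/C_M-C_M$.

*Proof.* Let $w$ attain $D_M$.

(i) We may assume that $M>0$ and that the variances are not all equal. Put $m=\sum_jw_j\sigma_j^2$. By the Karush–Kuhn–Tucker conditions, the constraint is active and $\sigma_j^2-\zeta a_j/w_j$ is constant in $j$ for some $\zeta>0$. Averaging with the weights $w_j$ shows that this constant is $m-\zeta A$. With $\lambda=1/(\zeta A)$, we obtain $1+\lambda(\sigma_j^2-m)=a_j/(Aw_j)$. Therefore

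$$\mathbb P(T(W)<D_M)\le\mathbb Ee^{-\lambda\sum_jG_j(\sigma_j^2-m)}=\prod_j\Big(\frac{a_j}{Aw_j}\Big)^{-a_j}=e^{-M}.$$

(ii) In (9), $y\ge\min_jr_j\ge1/C_M$. Also $A|y-1|\le C_M\sqrt V$, by (7) and Cauchy–Schwarz. Now use $\log y\ge(y-1)/y$.

(iii) We have $\varphi(xz)=\varphi(x)+\varphi(z)+(x-1)(z-1)$ and $\varphi(x)\ge(x-1)^2/(2\max\{x,1\})$. Treating $x\le2$ and $x>2$ separately gives

$$\varphi(xz)\le C_M\{\varphi(x)+\varphi(z)\}\qquad\text{for }z\in[1/C_M,C_M].$$

Apply this with $x=\tilde\sigma_j^2/\sigma_0^2$ and $z=1/r_j$. Sum with weights $a_j$ and minimize over $\sigma_0^2$. By (7), $D\le C_M(\tilde D+1)$, and (8) completes the proof. ∎

## Appendix B: Properties of the Default Bayes Factor

### B.1 Uniform expansion

*Proof of Theorem 3.1.*

**Decomposition.** Define the strictly convex functions $\ell_j(y)=(a_j+u_j)\log(1+e^y)-a_jy$. They satisfy

$$-a_j<\ell_j'<u_j,\qquad\ell_j''\le u_j-\ell_j'.\tag{10}$$

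Put

$$F(x)=\sum_j\ell_j(x+\log X_j),\qquad\bar F=\mathbb EF,\qquad I=\log\int e^{-F},\qquad\bar I=\log\int e^{-\bar F}.$$

Substituting $\lambda=e^x$ in (2) gives

$$\log\mathrm{BF}_{10}=\sum_j\log\frac{\Gamma(a_j+u_j)}{\Gamma(u_j)}-\log\Gamma(A)+T(W)+Z+I.$$

Since $\mathbb E\log G_j=\psi(a_j)$, the definition of $k_j$ gives

$$-\Lambda=\sum_j\log\frac{\Gamma(a_j+u_j)}{\Gamma(u_j)}+\tfrac12\log A+A-\sum_ja_j\psi(a_j)+\bar I.\tag{11}$$

Hence

$$R=(Z-\mathbb EZ)+(I-\bar I)+\big\{A\psi(A)-A-\log\Gamma(A)-\tfrac12\log A\big\}.\tag{12}$$

The term in braces is bounded for $A\ge1$, by Stirling's formula and (F1). In view of (F2), it remains to prove $\mathbb E(I-\bar I)^2\le CK$.

**The variance of $I$.** If $-a_j\le d_j\le u_j$, then $|d_j|/a_j\le2\kappa$ and $|d_j|\le2u_j-d_j$. Thus

$$\sum_jd_j^2/a_j\le2\kappa\Big(2U-\sum_jd_j\Big).\tag{13}$$

Write $\langle\cdot\rangle$ for the average over $x$ with density proportional to $e^{-F}$. Then

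$$d_j:=-\frac{\partial I}{\partial\log X_j}=\langle\ell_j'(x+\log X_j)\rangle\in(-a_j,u_j).$$

A common shift of the $\log X_j$ leaves $I$ unchanged, so $\sum_jd_j=0$. By (13), $\sum_jd_j^2/a_j\le CK$ everywhere. Then (F3) gives $\operatorname{Var}I\le CK$.

The same gradient bound applies to $\bar I$ as a function of the $\log\sigma_j^2$. By (11) and Cauchy–Schwarz, the penalties at any two variance vectors therefore satisfy

$$|\tilde\Lambda-\Lambda|\le C\sqrt K\Big(\sum_ja_j\log^2(\tilde\sigma_j^2/\sigma_j^2)\Big)^{1/2}.\tag{14}$$

**The mean of $I$.** The map $F\mapsto\log\int e^{-F}$ is convex, so $\mathbb EI\ge\bar I$.

For an upper bound, let $x_*$ minimize $\bar F$ and put $h=\bar F-\bar F(x_*)$. By (10), $h''\le U-h'$. If $-h'(x)>U$, let $x_1\in(x,x_*)$ solve $h'(x_1)=-U$. On $[x,x_1]$ we have $h''\le-2h'$, and integration gives $-h'(x)-U\le2h(x)$. Thus $-h'\le U+2h$ everywhere. Together with (F3) and (13), this yields

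$$\operatorname{Var}F(x)\le72\kappa\,(2U-h'(x))\le C(K+h(x)).$$

Let $m=C_1\sqrt K$ with $C_1\ge2$, and let $x_-<x_*<x_+$ solve $h(x_\pm)=m$. Consider the five points $x_*$, $x_\pm$, and $(x_*+x_\pm)/2$. At each of them $h\le m$. For $C_1$ large enough, depending only on $\kappa$, Chebyshev's inequality shows that $|F-\bar F|\le m/4$ at all five points with probability at least $1/2$.

On this event, the convex function $f=F-\bar F(x_*)$ has three properties:

- It is at most $5m/4$ on $[x_-,x_+]$.
- It is at least $-m/4$ at the two midpoints. Reflecting a point about the midpoint of its half-interval and using convexity gives $f\ge-2m$ on $[x_-,x_+]$.
- It satisfies $f(x_\pm)\ge3m/4$ and $f(x_*)\le m/4$. Hence $f(x)\ge|x-x_\pm|/|x_\pm-x_*|$ beyond $x_\pm$.

It follows that $\int e^{-f}\le(e^{2m}+1)(x_+-x_-)$, whereas $\int e^{-h}\ge e^{-m}(x_+-x_-)$. So $I\le\bar I+3m+\log2$ with probability at least $1/2$. Also, $I\ge\mathbb EI-2\sqrt{\operatorname{Var}I}$ with probability at least $3/4$. The two events intersect, which gives $\mathbb EI-\bar I\le C\sqrt K$ and proves (3).

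**The penalty.** Apply Jensen's inequality once in $G_j$ and once in $\log G_j$, and use (F1). This gives

$$\log(1+a_je^z)-1/a_j\le\mathbb E\log(1+e^zG_j)\le\log(1+a_je^z).$$

Stirling's formula then shows, uniformly in $z$, that

$$k_j(z)=\tfrac12\log n_j+J_j(z+\log u_j)+O(1),\tag{15}$$

where

$$J_j(z)=(a_j+u_j)\log\frac{u_j+a_je^z}{a_j+u_j}-a_jz.$$

Here $J_j(0)=0$ and $J_j'(z)=a_ju_j(e^z-1)/(u_j+a_je^z)$, so $|J_j'(z)|\ge c(1-e^{-|z|})$. Also,

$$J_j(z)=u_jz+(a_j+u_j)\log\Big\{1+\frac{u_j(e^{-z}-1)}{a_j+u_j}\Big\}.$$

Hence

$$c\max\{|z|-1,0\}\le J_j(z)\le u_j(e^{-z}-1+z).\tag{16}$$

Let $k_j^*=\min_zk_j(z)$. By (15), $k_j^*\ge\frac12\log n_j-C$. We also have $k_j^*\ge c\log n_j$. For large $n_j$ this follows from the previous bound. For each of the finitely many remaining $n_j$, the function $k_j$ is positive and continuous in $(z,u_j)$, and it diverges as $|z|\to\infty$ uniformly in $u_j$.

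By (15) and (16), $\int e^{-k_K}\le Cn_K^{-1/2}$. Since $A\le Kn_K$,

$$\Lambda\ge\sum_{j<K}k_j^*-\tfrac12\log K-C.$$

As $\Pi\ge(K-1)\log2$, both lower bounds in (4) follow.

For the upper bound, rescale so that $\sum_j\sigma_j^{-2}=K$. Then $\sum_j\log\sigma_j^2=KH$, and so $\sum_j\max\{\log\sigma_j^2,0\}\le KH+K$. For $x\in[0,1]$, (15) and (16) give

$$\sum_jk_j(x+\log\sigma_j^2)\le\tfrac12\sum_j\log n_j+CK(1+H).$$

Restrict the integral defining $\Lambda$ to $[0,1]$ and use $A\ge n_K/4$. ∎

### B.2 Model selection consistency

*Proof of Theorem 3.2.*

**Part (a).** Under the null, $T=0$ and $H=0$. Since $K\le C\Pi$, Theorem 3.1 gives

$$\log\mathrm{BF}_{10}=-\Lambda+O_P(\sqrt\Pi),\qquad c\Pi-C\le\Lambda\le C\Pi.$$

If $\Pi\to\infty$, the claims follow. Along a subsequence with bounded $\Pi$, we have $\log\mathrm{BF}_{10}=O_P(1)$. Finally, $\Pi\to\infty$ if and only if $\sum_{j<K}n_j\to\infty$.

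**Part (c) and sufficiency in (b).** Combine (3), Chebyshev's inequality, and Lemma A.1(i) to obtain (c). Taking $M$ and $t$ large shows that (5) is sufficient.

**Necessity in (b).** If (5) fails, then $D_M-\Lambda\le t\sqrt K$ along a subsequence, for some fixed $M\ge0$ and $t>0$. We show that, along this subsequence, $\log\mathrm{BF}_{10}$ lies below a fixed constant with probability bounded away from zero.

*Step 1: reduction to $M=0$.* Let $w$ attain $D_M$, and put $\tilde\sigma_j^2=r_j\sigma_j^2$ as in Appendix A.3. By (7), (8), and (14),

$$\tilde D-\tilde\Lambda\le(t+C_M)\sqrt K.$$

The divergence from the law of $X$ under $\tilde\sigma^2$ to its law under $\sigma^2$ is $\sum_ja_j\varphi(r_j)\le M$. By (F5), it suffices to treat $\tilde\sigma^2$. After renaming, we may assume $D-\Lambda\le t\sqrt K$.

*Step 2: a law with more degrees of freedom.* For $\varepsilon\in[0,1]$, let $\mathbb Q$ make the $G_j$ independent gamma variables with shape $a_j'=(1+\varepsilon)a_j$ and rate $1+\varepsilon$. Their means are unchanged. The $j$th coordinate contributes

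$$\varepsilon a_j\psi(a_j')-\log\Gamma(a_j')+\log\Gamma(a_j)+a_j\log(1+\varepsilon)-\varepsilon a_j$$

to $\mathrm{KL}(\mathbb Q\|\mathbb P)$. The derivative of this expression in $\varepsilon$ is $\varepsilon a_j^2\{\psi'(a_j')-1/a_j'\}$, which is at most $\varepsilon$ by (F1). Hence

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le K\varepsilon^2/2.\tag{17}$$

The event $\{T(W)\le D\}$ equals $\{\sum_jG_j(\sigma_j^2-\bar\sigma^2)\le0\}$. By (F4), it has $\mathbb Q$-probability at least $1/60$.

Regard $R$ as the fixed function of $G$ given by (12). Applying (F2) to the shapes $a_j'$, and (F3) to $I$, shows that $\operatorname{Var}_{\mathbb Q}R\le CK$.

*Step 3: the remainder has a smaller mean under $\mathbb Q$.* We claim that

$$\mathbb E_{\mathbb Q}R\le\mathbb E_{\mathbb P}R+1-c\varepsilon K.\tag{18}$$

We may assume $\varepsilon>0$. Up to a deterministic term, $R=A\log G_++\Psi(G)$, where

$$\Psi(G)=\log\int e^{Ax}\prod_j(1+e^x\sigma_j^2G_j)^{-a_j-u_j}\,dx.$$

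Passing from $\mathbb P$ to $\mathbb Q$ changes the mean of $A\log G_+$ by

$$A\{\psi((1+\varepsilon)A)-\log(1+\varepsilon)-\psi(A)\},$$

which is at most $1$ by (F1).

To handle $\Psi$, let $G'\sim\mathbb Q$. Independently of $G'$, take independent $\xi_j$ with $\xi_j/(1+\varepsilon)\sim\mathrm{Beta}(a_j,\varepsilon a_j)$. Then $G=(G_j'\xi_j)_j$ has law $\mathbb P$, and

$$0<\xi_j\le2,\qquad\mathbb E\xi_j=1,\qquad\operatorname{Var}\xi_j=\frac{\varepsilon}{a_j'+1}\ge\frac\varepsilon{4a_j}.$$

Let $\langle\cdot\rangle$ be the average over $x$ from Appendix B.1, evaluated at $G'$. Put $p_j=e^x\sigma_j^2G_j'/(1+e^x\sigma_j^2G_j')$. By Jensen's inequality,

$$\Psi(G)-\Psi(G')\ge-\sum_j(a_j+u_j)\big\langle\log\{1+p_j(\xi_j-1)\}\big\rangle.$$

Since $\log(1+y)\le y-y^2/4$ on $(-1,1]$,

$$\mathbb E[\Psi(G)-\Psi(G')\mid G']\ge\frac\varepsilon{16}\sum_j\langle p_j^2\rangle\ge\frac{\varepsilon}{16K}\Big(\sum_j\langle p_j\rangle\Big)^2.$$

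The identity $\sum_jd_j=0$ from Appendix B.1 reads $\sum_j(a_j+u_j)(1-\langle p_j\rangle)=U$. As $a_j\ge1/2$, it implies $\sum_j(\frac12+u_j)\langle p_j\rangle\ge K/2$. Therefore $\sum_j\langle p_j\rangle\ge K/(1+2\kappa)$, which proves (18).

*Step 4: conclusion.* By (3), (18), and Chebyshev's inequality, there are constants $C_2,c_2$, depending only on $\kappa$, such that

$$\mathbb Q\big(R\le C_2\sqrt K-c_2\varepsilon K\big)\ge1-\tfrac1{120}.$$

Intersecting this event with $\{T(W)\le D\}$ gives

$$\mathbb Q\big(\log\mathrm{BF}_{10}\le(t+C_2)\sqrt K-c_2\varepsilon K\big)\ge\tfrac1{120}.$$

Put $L=(t+C_2)/c_2$. Choose $\varepsilon=L/\sqrt K$ if $K\ge L^2$, and $\varepsilon=0$ otherwise. In both cases the bound on $\log\mathrm{BF}_{10}$ is at most $(t+C_2)L$, and the divergence in (17) is at most $L^2/2$. An application of (F5) finishes the proof. ∎

### B.3 The null limit

*Proof of Proposition 3.3.* Take $\sigma_j^2=1$, so that $X_j/a_j\to1$. With $\lambda=1/y$, the integral in (2) becomes

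$$\prod_jX_j^{-a_j-u_j}\int_0^\infty y^{U-1}\prod_j(1+y/X_j)^{-a_j-u_j}\,dy.$$

With probability tending to one, the integrand is dominated by $y^{U-1}\{1+y/(2U+2)\}^{-U-1}$. The last integral therefore tends to $\Gamma(U)K^{-U}$. Since $\Gamma(a_j+u_j)X_j^{-u_j}/\Gamma(a_j)\to1$, we obtain

$$\mathrm{BF}_{10}=\frac{\mathcal B(a)\,e^Z\,K^{-U}}{\mathcal B(u)}\,(1+o_P(1)).$$

Stirling's formula gives

$$\log\mathcal B(a)=\sum_ja_j\log\frac{a_j}A+\tfrac{K-1}2\log(2\pi)+\tfrac12\log\frac A{\prod_ja_j}+o(1).$$

By the same formula and (F2), the moment generating function of $Z+\sum_ja_j\log(a_j/A)$ tends to $(1-t)^{-(K-1)/2}$ for $t<1$. This is the moment generating function of $\frac12\chi^2_{K-1}$. ∎

### B.4 Information consistency

*Proof of Proposition 3.4.* By (2), the Bayes factor is a constant multiple of

$$\int_0^\infty\lambda^{A-1}\prod_j(1+\lambda w_j)^{-a_j-u_j}\,d\lambda,\qquad w=X/X_+.$$

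At a boundary point $w$ of the simplex with zero set $S$, this integral is infinite exactly when $\sum_{j\in S}(a_j+u_j)\ge U$. If $\min_j(a_j+u_j)\ge U$, it is infinite on the whole boundary. Fatou's lemma and compactness then give divergence whenever $w$ approaches the boundary.

If instead $a_j+u_j<U$ for some $j$, let $X_j\downarrow0$ with the other coordinates fixed. Monotone convergence of the integral in (2) gives a finite limit. ∎

## Appendix C: Special Cases and the Fractional Bayes Factor

### C.1 No dominant variance

*Proof of Corollary 4.1.* We have $T(W)-D\le A(\sum_jW_j\rho_j-1)$. The right side has mean zero and variance $AV/(A+1)\le V$. Together with Lemma A.1(i)–(ii), this gives $T(W)=D+O_P(\sqrt V)$. The expansion follows from (3), and it implies sufficiency in (a).

For necessity in (a), suppose that $D-\Lambda\le t\sqrt{K+V}$ along a subsequence, with $t>0$ fixed. If $K+V$ is bounded along a further subsequence, then (5) fails with $M=0$. Otherwise $K+V\to\infty$, and we set

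$$r_j=1-\frac{t(\rho_j-1)}{\sqrt{K+V}},\qquad w_j=\frac{a_jr_j}A.$$

Eventually $|r_j-1|\le1/2$ for all $j$. Then $w$ is a probability vector with $\sum_ja_j\varphi(r_j)\le\sum_ja_j(r_j-1)^2\le t^2$. By (9),

$$D_{t^2}\le D-\frac{tV}{\sqrt{K+V}}\le D-t\sqrt{K+V}+t\sqrt K\le\Lambda+t\sqrt K.$$

So (5) fails again.

In (b) and (c), the variance ratios are bounded. Then $H$ is bounded, and $V$ has the same order as $D=\sum_ja_j\varphi(\rho_j)$. By (4), $\Lambda=\Pi/2+O(K)$, which with the expansion gives (c).

For (b), put $\Delta=D-\Lambda$. When $\Delta>0$, (4) shows that $K+D$ is bounded below by a positive multiple of $\Pi$ and above by a multiple of $\Pi+\Delta$. Hence $\Delta/\sqrt{K+D}\to\infty$ if and only if $\Delta/\sqrt\Pi\to\infty$, and (b) follows from (a). ∎

### C.2 Many small groups

*Proof of Corollary 4.2.* In this proof, constants may depend on $n$ and $u$, and in (a) also on the compact set.

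(a) The functions $f_K(x)=K^{-1}\sum_jk(x+\log\sigma_j^2)$ share a Lipschitz constant and converge pointwise to $\int k(x+\log y)\,\mathcal G(dy)$. By (15) and (16), $f_K(x)\ge c|x|-C$. Hence $\Lambda/K$ converges to the minimum of the limit function, which is at least $k^*$. The ratio $D/K$ converges to the first term in the stated limit, and $V=O(K)$. Now apply the expansion in Corollary 4.1.

(b) Let $K_0\le\epsilon K$ be the number of exceptional groups. As all variances are at most one, $T(W)\le-a\sum_j\log\sigma_j^2$. For the exceptional groups, use the bound $k(z)\ge-az-C$, which follows from the definition of $k$. The terms involving $\log\sigma_j^2$ cancel, leaving

$$T(W)-\Lambda\le\tfrac12\log A+CK_0+\log\int\exp\{-(K-K_0)k(x)+K_0ax\}\,dx.$$

By (15) and (16), there is a constant $m$ such that $ax\le mk(x)+C$ for all $x$. For $\epsilon<1/(m+1)$ and large $K$, the integral is therefore at most

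$$e^{CK_0}\,e^{-(K-(m+1)K_0-1)k^*}\int e^{-k}.$$

Thus $T(W)-\Lambda\le-k^*K+C(K_0+\log K)$. Choose $\epsilon$ small and apply (3). ∎

### C.3 The fractional Bayes factor

*Proof of Theorem 4.3.* Put $\theta=1-b$, $y=\omega/\sqrt K$, and

$$S=-\sum_ja_j\log(X_j/X_+)=T(W)+Z.$$

Then $\log\mathrm{BF}_{10}^{(b)}=\theta S-g(\theta)$.

(a) By (F2), the quantity $g(\theta)-\theta g'(0)=\int_0^\theta(\theta-t)g''(t)\,dt$ lies between $K(y-\theta)/4$ and $K(y-\theta)$. Since $y-\theta=\theta yq(y)$, (F1) gives

$$\log\mathrm{BF}_{10}^{(b)}=\theta\big\{T(W)+(Z-\mathbb EZ)-\beta\,\omega\sqrt K\big\}$$

for a deterministic $\beta\in[1/8,1]$. Here $Z-\mathbb EZ=O_P(\sqrt K)$, and $\theta\sqrt K\ge1-e^{-\omega}$ by concavity.

Under the null, $T=0$, so the right side tends to $-\infty$. If $D/(\omega\sqrt K)\to\infty$, then Lemma A.1(i) and (iii) give $T(W)/(\omega\sqrt K)\to\infty$. In that case the right side tends to $+\infty$.

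(b) Suppose that such tests exist. If $K$ is bounded along a subsequence, choose variances with $D=L\sqrt K$. Their divergence to the null is bounded, which contradicts (F5).

Otherwise $K\to\infty$. Fix $\omega=8(L+40)$ and $b=e^{-\omega/\sqrt K}$, and take $K$ so large that $b\ge1/2$ and $\theta\ge y/2$. Draw the variances from the beta prior of Section 4.3, and let $\mathbb Q$ be the joint law of variances and data. Under $\mathbb Q$, $X/X_+\sim\mathrm{Dir}(ba)$. By (F2), the divergence from this law to the null law is

$$\int_0^\theta tg''(t)\,dt\le\frac{K\theta^2}{2b^2}\le2\omega^2.$$

Under $\mathbb Q$, the statistic $S$ has mean $g'(\theta)\ge g'(0)+K\theta/4$ and variance $g''(\theta)\le4K$. The law of $Z$ is unchanged. So $T(W)=S-Z$ has mean at least $\omega\sqrt K/8$ and variance at most $9K$. Chebyshev's inequality gives

$$\mathbb Q\big(T(W)<L\sqrt K\big)\le9/1600<1/120.$$

Given the variances, $T(W)\le D$ has probability at least $1/60$, by (F4). Hence $\mathbb Q(D<L\sqrt K)\le1/2$. The tests therefore eventually reject with $\mathbb Q$-probability at least $1/4$. By (F5), their level is bounded away from zero, which is a contradiction. ∎
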